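# ON THE COST OF REMOVING THE ROTATION AMBIGUITY BY POLYNOMIAL REGULARIZATION IN GAUSSIAN LOW-RANK MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The orthogonality regularizer of Vu and Raich determines the factors of a rank-$r$ matrix up to a rotation. We ask how much gradient descent must slow down if a regularizer also removes part of this rotation. We consider $m\times n$ matrices $M=XSY^\top$, $m\le n$, with Gaussian factors, fixed rank, and a well-conditioned diagonal $S$. The regularizer is a polynomial of bounded degree that is minimized at an exact factorization. It may be selected, with full knowledge of $M$, from a fixed linear family of bounded dimension.

We prove that, with probability close to one, reducing the Hessian kernel to dimension $d<r(r-1)/2$ forces a condition number of order at least $\min\{m,\Delta_{d+1}^{-2}\}$, where $\Delta_i$ is the $i$th smallest pairwise gap in $S$. This holds for any fixed sampling pattern with no empty row or column. A quartic regularizer attains the bound under random sampling with ratio $p\gtrsim\log^2 n/m$. In that regime, for $S=I$, removing even one rotational direction raises the best condition number from order $1$ to order $m$.

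## 1. INTRODUCTION

Matrix completion is the problem of recovering a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ from its entries on an index set $\Omega$ [2]. At large scale, it is usually solved by writing $M=AB^\top$ and running gradient descent (GD) on the factors [3]. The factors are determined only up to an invertible $r\times r$ matrix.

Several regularizers reduce this ambiguity. The balancing term of [4] leaves an orthogonal matrix undetermined, and in matrix sensing a balanced initialization can replace it [5]. Vu and Raich [1] instead make $A$ semi-orthogonal up to a tuned scale, which also leaves an orthogonal matrix undetermined. They factor out this rotation and derive the exact asymptotic rate of GD. Their construction suggests a question: why should the regularizer stop at rotations? One could also require $B^\top B$ to be diagonal, or a block of $A$ to be triangular as in factor analysis [6].

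The closest earlier work is by Bao et al. [7]. Using Rayleigh quotients along rotations, they show that two specific symmetry-breaking schemes for linear autoencoders are ill-conditioned, with bounds that depend on the rank and the spectrum. Slow modes caused by weakly broken symmetries are also studied in [8]. Dym et al. [9] prove that a representative of each rotation orbit cannot be chosen continuously, but this does not restrict the rate on a typical instance. These results leave open whether a better regularizer, or a larger weight, removes rotations at no cost.

In this paper, we rule out that possibility for Gaussian factor models of fixed rank and bounded conditioning. Theorem 1 covers every polynomial regularizer of bounded degree that is minimized at an exact factorization, with a bounded number of freely tuned linear coefficients. Theorem 2 gives a matching construction under random sampling. To our knowledge, this is the first such lower bound for a general class of regularizers. It also shows that the cost can grow with the size of the matrix at fixed rank. The main tool is a dimension-free inequality for gradients of polynomials at a Gaussian point (Lemma 1).

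**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also on pairs of matrices, and $\|\cdot\|_2$ for the operator norm. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are in increasing order. The map $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Constants $c,C>0$ depend only on $r$ and the number $b$ below, and $c_\delta,C_\delta$ may also depend on $\delta$.

## 2. PROBLEM FORMULATION

Let $2\le r<m\le n$ and

$$M=XSY^\top,\qquad S=\operatorname{diag}(s_1,\dots,s_r),\qquad 1\le s_1\le\dots\le s_r\le b. \tag{1}$$

The entries of $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$ are independent, with laws $\mathcal N(0,1/m)$ and $\mathcal N(0,1/n)$, respectively. Up to scaling, $S=I$ is the model used in the experiments of [1].

Put $q=r(r-1)/2$. List the pairs $(a,a')$ with $a<a'$ as $e_1,\dots,e_q$, so that their gaps $s_{a'}-s_a$ satisfy $\Delta_1\le\dots\le\Delta_q$. Let $E_i$ be the skew-symmetric matrix with entry $1$ at $e_i$, entry $-1$ at the transposed position, and zeros elsewhere.

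### 2.1. A General Regularized Objective

For $z=(A,B)$, consider

$$f(z)=\tfrac12\|\mathcal P_\Omega(AB^\top-M)\|^2+g(z),\qquad g\in\mathcal G. \tag{2}$$

Here $\mathcal G$ is a $k$-dimensional linear space of polynomials of degree at most $D$, with $k,D\ge1$. The pattern $\Omega$ has no empty row or column. Both $\mathcal G$ and $\Omega$ are fixed before $X$ and $Y$ are drawn, but the choice of $g\in\mathcal G$ may depend on $M$ in any way. For example, the regularizer of [1], with its data-dependent scale, lies in the span of $\|A^\top A\|^2$, $\|A\|^2$ and $1$.

We call $z$ an *exact minimizer* if $AB^\top=M$ and $z$ is a local minimizer of $g$. At such a point, $\nabla g(z)=0$, $\nabla^2g(z)\succeq0$, and the Hessian of $f$ is

$$H_z=L_z^\top L_z+\nabla^2g(z),\qquad L_z(\dot A,\dot B)=\mathcal P_\Omega(\dot AB^\top+A\dot B^\top). \tag{3}$$

We measure the remaining ambiguity by $\dim\ker H_z$. When the minimizers form a nondegenerate manifold, this is its dimension. In [1] that dimension is $q$.

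### 2.2. The Asymptotic Rate

Near an exact minimizer, a GD step of size $\eta$ maps the error $v$ to $(I-\eta H_z)v+O(\|v\|^2)$. As in [1], the asymptotic rate refers to the linear part of this update.

A slow mode that only rotates the factors would be harmless. We therefore let $\lambda_{\rm obs}(z)$ be the smallest eigenvalue of $H_z$ that has an eigenvector $v$ with $L_zv\ne0$. This eigenvalue is positive. Define

$$\kappa(z)=\|H_z\|_2/\lambda_{\rm obs}(z).$$

Stability requires $\eta\le2/\|H_z\|_2$. Hence, for a generic initial error, the residual on $\Omega$ converges at a rate no better than $1-2/\kappa(z)$. The step $\eta=1/\|H_z\|_2$ gives the rate $1-1/\kappa(z)$.

## 3. CONVERGENCE ANALYSIS

We show that every infinitesimal rotation of the factors lies within $O(m^{-1/2})$ of a direction in which the regularizer has no curvature. Only the fitting term acts along that direction, so increasing the weight of the regularizer cannot help.

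### 3.1. Rotations and Polynomial Gradients

Let $\mathcal F$ be the span of polynomials $\phi_1,\dots,\phi_N$ of degree at most $D$ on $\mathbb R^\ell$. Put $\Gamma(y)=[\nabla\phi_1(y),\dots,\nabla\phi_N(y)]$, and let $\Pi(y)$ be the orthogonal projection onto the range of $\Gamma(y)$.

**Lemma 1.** *If $y\sim\mathcal N(0,I_\ell)$ and $J$ is skew-symmetric, then*

$$\mathbb E\|\Pi(y)Jy\|\le4N^{3/2}D\,\|J\|_2 .$$

The bound is independent of $\ell$. Skew-symmetry is essential: for $J=I$ and $\phi_1=\|y\|^2$, the left side is of order $\sqrt\ell$. The proof uses the Gaussian rotation of Maurey and Pisier [10]. The idea of counting zeros of a polynomial along that rotation comes from Kane [11].

*Proof.* For $\tau>0$, define

$$\Pi_\tau=\Gamma(\Gamma^\top\Gamma+\tau I)^{-1}\Gamma^\top,\qquad F=\Pi_\tau Jy,\qquad u=\frac{F}{\sqrt{\tau^2+\|F\|^2}} .$$

The field $u$ is smooth and bounded, and its Jacobian $u'$ has polynomial growth. Since $0\preceq\Pi_\tau\preceq I$, we have $\langle Jy,F\rangle\ge\|F\|^2$, and hence $\langle Jy,u\rangle\ge\|F\|-\tau$. Gaussian integration by parts gives

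$$\mathbb E\|F\|-\tau\le\mathbb E\langle Jy,u\rangle=\mathbb E\langle J,u'\rangle. \tag{4}$$

Write $u=\Gamma w$ with $w$ smooth. Then $u'=\sum_jw_j\nabla^2\phi_j+\Gamma w'$. The sum is symmetric, so the skew-symmetric part of $u'$ has rank at most $2N$. Its nuclear norm is therefore at most $\sqrt{2N}\|u'\|$. Only this part pairs with $J$, so

$$\langle J,u'\rangle\le\sqrt{2N}\,\|J\|_2\|u'\|. \tag{5}$$

It remains to bound $\mathbb E\|u'\|$. By Cramer's rule, $F=P/Q$, where $Q=\det(\Gamma^\top\Gamma+\tau I)>0$ and $P,Q$ are polynomials of degree at most $2ND$. Thus $u$ consists of the first $\ell$ coordinates of the unit vector

$$\hat u=(P,\tau Q)/\|(P,\tau Q)\|.$$

Let $\tilde y$ be an independent copy of $y$, and set $y_t=y\cos t+\tilde y\sin t$ for $t\in[0,2\pi)$. A nonzero trigonometric polynomial of degree at most $2ND$ has at most $4ND$ zeros. The curve $\hat u(y_t)$ therefore meets almost every hyperplane through the origin at most $4ND$ times.

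By Crofton's formula [12], the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with a uniformly random such hyperplane. Hence $u(y_t)$ has length at most $4\pi ND$. For each $t$, the pair $(y_t,\dot y_t)$ has the law of $(y,\tilde y)$. Taking the expectation of the length yields

$$\mathbb E\|u'(y)\tilde y\|\le2ND.$$

For a fixed matrix $T$, Jensen's inequality applied to the absolute values of the coordinates of $T\tilde y$ gives $\mathbb E\|T\tilde y\|\ge\sqrt{2/\pi}\,\|T\|$. Consequently $\mathbb E\|u'\|\le\sqrt{2\pi}\,ND$. By (4) and (5),

$$\mathbb E\|F\|\le\tau+2\sqrt\pi\,N^{3/2}D\|J\|_2 .$$

Let $\tau\to0$ and apply Fatou's lemma. ∎

The next lemma, a standard generic-rank argument, passes from gradients to Hessians.

**Lemma 2.** *For almost every $y$, every $\phi\in\mathcal F$ with $\nabla\phi(y)=0$ satisfies $\nabla^2\phi(y)(I-\Pi(y))=0$.*

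*Proof.* Outside a proper algebraic set, $\Gamma$ has locally constant rank. Fix such a $y$ and write $\phi=\sum_jw_j\phi_j$, so that $\Gamma(y)w=0$. By constant rank, $w$ extends to a smooth local field with $\Gamma w\equiv0$. Differentiation gives $\nabla^2\phi(y)=-\Gamma(y)w'(y)$. Hence $(I-\Pi(y))\nabla^2\phi(y)=0$, and we take the transpose. ∎

### 3.2. Integrating the Sampling Pattern

Define norms on $\mathbb R^m$ and $\mathbb R^n$ by

$$\nu_1(x)^2=\max_j\sum_{i:(i,j)\in\Omega}x_i^2,\qquad \nu_2(x)^2=\max_i\sum_{j:(i,j)\in\Omega}x_j^2 .$$

Let $\mu_1$ be the mean of $\nu_1$ on a column of $X$, and let $\mu_2$ be the mean of $\nu_2$ on a column of $Y$. When $X$ and $Y$ have full rank, every factorization of $M$ has the form

$$z=(XG,\;YSG^{-\top}) \tag{6}$$

for an invertible $r\times r$ matrix $G$.

**Lemma 3.** *With probability at least $1-Cm^{-c}$, the singular values of $X$ and $Y$ lie in $[1/2,2]$, and for all $\alpha\in\mathbb R^{m\times r}$, $\beta\in\mathbb R^{n\times r}$ and all $z$ as in (6),*

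$$\|\mathcal P_\Omega(X\beta^\top)\|\le2\mu_1\|\beta\|,\qquad\|\mathcal P_\Omega(\alpha Y^\top)\|\le2\mu_2\|\alpha\|, \tag{7}$$

$$\|L_z\|_2\ge\tfrac12\max\{\mu_1\|G\|_2,\ \mu_2\|G^{-1}\|_2\}. \tag{8}$$

*Proof.* The norm $\nu_1$ is $1$-Lipschitz. It dominates the maximum norm because no row is empty, so $\sqrt m\,\mu_1\ge c\sqrt{\log m}$. For a fixed unit vector $v\in\mathbb R^r$, Gaussian concentration gives

$$\mathbb P\{|\nu_1(Xv)-\mu_1|>\mu_1/10\}\le2e^{-m\mu_1^2/200}\le2m^{-c}.$$

A union bound over a $1/10$-net of the unit sphere yields $\mu_1/2\le\nu_1(Xv)\le2\mu_1$ for all unit $v$. The same argument applies to $\nu_2(Yv)$, $\|Xv\|$ and $\|Yv\|$.

The map $\beta\mapsto\mathcal P_\Omega(A\beta^\top)$ acts separately on the rows of $\beta$, so its operator norm is $\max_{\|v\|=1}\nu_1(Av)$. Likewise, $\alpha\mapsto\mathcal P_\Omega(\alpha B^\top)$ has norm $\max_{\|v\|=1}\nu_2(Bv)$. Taking $(A,B)=(X,Y)$ gives (7). Taking $(A,B)=z$ and using $s_1\ge1$ gives (8). ∎

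### 3.3. Slow Directions

Regard $y=(\sqrt mX,\sqrt nY)$ as a standard Gaussian vector. For each element $g$ of a basis of $\mathcal G$, expand $g(XG,YSG')$ in monomials of the $2r^2$ entries of $G$ and $G'$. The coefficients are polynomials in $y$ of degree at most $D$, and their total number is at most

$$N=k\binom{2r^2+D}{D}.$$

Let $\mathcal F$ be their span. It contains $y\mapsto g(XG,YSG^{-\top})$ for every $g\in\mathcal G$ and every invertible $G$.

For a skew-symmetric $r\times r$ matrix $V$, the map $J_Vy=(\sqrt mXV,\sqrt nYV)$ is skew-symmetric, with operator norm $\|V\|_2$. Define $\alpha_V$ and $\beta_V$, which are linear in $V$, by

$$\Pi(y)J_Vy=(\sqrt m\,\alpha_V,\sqrt n\,\beta_V).$$

Apply Lemma 1 and Markov's inequality to $\sum_{i\le q}\|\Pi(y)J_{E_i}y\|$. With probability at least $1-\delta$, for all $V$,

$$\|\alpha_V\|,\ \|\beta_V\|\le\epsilon\|V\|,\qquad \epsilon=\frac{4qN^{3/2}D}{\delta\sqrt m}. \tag{9}$$

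Work on the event where (9) and the conclusions of Lemmas 2 and 3 hold. This event does not depend on the choice of $g$ or of the minimizer. Suppose for now that $\epsilon\le1/4$.

Fix $g\in\mathcal G$ and an exact minimizer $z$, written as in (6). With this $G$ held fixed, the polynomial $g(XG,YSG^{-\top})$ belongs to $\mathcal F$ and has zero gradient at $y$. By Lemma 2, its Hessian annihilates $(I-\Pi(y))J_Vy$. The change of variables from $y$ to $z$ is linear and invertible, so

$$t_V=\big((XV-\alpha_V)G,\ (YV-\beta_V)SG^{-\top}\big)\in\ker\nabla^2g(z). \tag{10}$$

The matrix $G$ cancels in the first-order change of the product:

$$L_zt_V=\mathcal P_\Omega\big(X(VS-SV)Y^\top-\alpha_VSY^\top-XS\beta_V^\top\big).$$

If $V\in\operatorname{span}(E_1,\dots,E_i)$, then $\|VS-SV\|\le\Delta_i\|V\|$. With $\mu=\max\{\mu_1,\mu_2\}$, (7) and (9) give

$$\|L_zt_V\|\le4\mu(\Delta_i+b\epsilon)\|V\|. \tag{11}$$

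Both $XV-\alpha_V$ and $YV-\beta_V$ have norm at least $\|V\|/4$. The two components of (10) therefore give

$$\|t_V\|\ge\frac{\|V\|}{4\|G^{-1}\|_2},\qquad\|t_V\|\ge\frac{\|V\|}{4\|G\|_2}.$$

Pair each inequality with the corresponding term in (8). Since $H_z\succeq L_z^\top L_z$, we obtain

$$\|H_z\|_2^{1/2}\,\|t_V\|\ge\mu\|V\|/8, \tag{12}$$

however ill-conditioned $G$ may be. Combining (3) and (10)–(12), for $V\in\operatorname{span}(E_1,\dots,E_i)$,

$$\langle t_V,H_zt_V\rangle\le\theta_i\|H_z\|_2\|t_V\|^2,\qquad\theta_i=1024(\Delta_i+b\epsilon)^2. \tag{13}$$

### 3.4. Main Result

The preceding estimates give the following theorem.

**Theorem 1.** *Let $M$ follow (1), let $\Omega$ and $\mathcal G$ be as in Section 2.1, and let $\delta\in(0,1)$. With probability at least $1-\delta-Cm^{-c}$, the following hold simultaneously for every $g\in\mathcal G$ and every exact minimizer $z$.*

*(a) For $i=1,\dots,q$,*

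$$\frac{\lambda_i(H_z)}{\|H_z\|_2}\le\theta_i\le C\Big(\Delta_i^2+\frac{N^3D^2}{\delta^2m}\Big),\qquad N=k\binom{2r^2+D}{D}.$$

*(b) If $\dim\ker H_z\le d<q$, then $\kappa(z)\ge1/\theta_{d+1}$.*

*Proof.* If $\epsilon>1/4$, then $\theta_i\ge1$ and both claims are trivial. Otherwise, $V\mapsto t_V$ is linear and, by (12), injective. Thus (13) holds on an $i$-dimensional subspace, and the Courant–Fischer theorem gives (a).

For (b), choose a nonzero $V\in\operatorname{span}(E_1,\dots,E_{d+1})$ with $t_V\perp\ker H_z$. Let $v$ be an eigenvector of $H_z$ with eigenvalue $0<\lambda<\lambda_{\rm obs}(z)$. Then $L_zv=0$, so $\nabla^2g(z)v=\lambda v$, and (10) gives $v\perp t_V$. Hence $t_V$ is orthogonal to every eigenspace below $\lambda_{\rm obs}(z)$. Its Rayleigh quotient is at least $\lambda_{\rm obs}(z)$, and (13) completes the proof. ∎

## 4. TIGHTNESS OF THE ANALYSIS

In this section, we verify analytically that the dependence on $m$ and on the gaps in Theorem 1 is attained. We then examine the role of the assumptions on $g$.

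### 4.1. A Matching Regularizer

Suppose each entry is observed independently with probability $p$, independently of $M$. For $0\le d\le q$, define

$$g_d(A,B)=\frac p4\|A^\top A-I_r\|^2+\frac p2\sum_{i>d}(B^\top B)_{e_i}^2 .$$

Thus $g_q$ is the regularizer of [1] with unit scale and weight $p$. Let $M=U_M\Sigma V_M^\top$ be a compact singular value decomposition, ordered so that $\sigma_1\le\dots\le\sigma_r$. Then $z_*=(U_M,V_M\Sigma)$ is an exact minimizer for every $g_d$. For $e_i=(a,a')$, put $\gamma_i=\sigma_{a'}^2-\sigma_a^2$.

**Lemma 4.** *If $m\ge C_\delta$, then with probability at least $1-\delta$, all $\sigma_a$ lie in $[1/2,2b]$ and $\gamma_i\ge c_\delta(\Delta_i+m^{-1/2})$ for all $i$.*

*Proof.* Set $T=(SY^\top YS)^{1/2}$ and $W=\sqrt m(X^\top X-I_r)$. The numbers $\sqrt m\,\sigma_a^2$ are the eigenvalues of

$$R=\sqrt m\,T^2+TWT.$$

By Chebyshev's inequality, with probability at least $1-\delta/2$ we have $\|W\|\le C_\delta$ and $\|T^2-S^2\|\le C_\delta m^{-1/2}$. On this event, Weyl's inequality gives $|\sigma_a^2-s_a^2|\le C_\delta m^{-1/2}$. This proves the first claim and shows that

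$$\gamma_i\ge2\Delta_i-C_\delta m^{-1/2}. \tag{14}$$

The Wishart density is log-concave for $m\ge r+1$. The covariance of $W$ on the space of symmetric matrices is nonsingular and independent of $m$. An isotropic log-concave density is bounded by a constant depending only on the dimension [13]. Therefore, conditionally on any $Y$ satisfying the bound above, $R$ has density at most $C$. When $\|W\|\le C_\delta$, it lies in a ball of radius $C_\delta$ around $\sqrt m\,T^2$.

If two eigenvalues of $R$ differ by at most $\tau\le1$, then $R$ is within distance $\tau$ of the zero set of the discriminant. Inside a ball, the $\tau$-neighborhood of the zero set of a nonzero polynomial has volume $O(\tau)$, with a constant depending only on the dimension, the degree and the radius [14]. This case thus has probability at most $C_\delta\tau$.

Choose $\tau$ so that this is at most $\delta/2$. Outside the two exceptional events, $\gamma_i\ge\tau m^{-1/2}$ for all $i$. A convex combination of this bound and (14) proves the lemma. ∎

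**Theorem 2.** *Let $M$ follow (1), and let $C_\delta\log^2n/m\le p\le1$. With probability at least $1-\delta$, for every $0\le d\le q$, the Hessian $H$ of (2) with $g=g_d$ at $z_*$ has a kernel of dimension $d$, and*

$$\frac{\lambda_i(H)}{\|H\|_2}\ge c_\delta\Big(\Delta_i^2+\frac1m\Big)\quad(d<i\le q),\qquad\frac{\lambda_{q+1}(H)}{\|H\|_2}\ge c .$$

*Near $z_*$, the factorizations of $M$ with $g_d=0$ form a $d$-dimensional manifold. Moreover, $\kappa(z_*)\le C_\delta\min\{m,\Delta_{d+1}^{-2}\}$ for $d<q$, and $\kappa(z_*)\le C$ for $d=q$.*

*Proof.* The condition on $p$ forces $m$ to be large, so Lemma 4 applies with $\delta/3$. Gaussian tail bounds show that $M$ has coherence $\mu_0\le C_\delta\log n$ with probability at least $1-\delta/3$.

By [2, Theorem 4.1], if $pm\ge C\mu_0r\log n$, then with probability at least $1-3n^{-2}$,

$$\tfrac p2\|\dot M\|^2\le\|\mathcal P_\Omega\dot M\|^2\le\tfrac{3p}2\|\dot M\|^2$$

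for all $\dot M$ tangent to the rank-$r$ manifold at $M$. Work on these three events. Below, $\asymp$ denotes comparison up to constants depending on $r$ and $b$.

Write $z_*=(A,B)$. For $v=(\dot A,\dot B)$ and $\dot M=\dot AB^\top+A\dot B^\top$, we have

$$p^{-1}\langle v,Hv\rangle\asymp\|\dot M\|^2+\|A^\top\dot A+\dot A^\top A\|^2+\sum_{i>d}(B^\top\dot B+\dot B^\top B)_{e_i}^2. \tag{15}$$

Let $V$ be the skew-symmetric part of $A^\top\dot A$, and write $\dot A=AV+A'$ and $\dot B=BV+B'$. Then

$$2A^\top A'=A^\top\dot A+\dot A^\top A,\qquad\dot M=A'B^\top+AB'^\top .$$

It follows that

$$(I-AA^\top)A'B^\top=(I-AA^\top)\dot M,\qquad B'^\top=A^\top\dot M-A^\top A'B^\top .$$

Since the singular values of $B$ lie in $[1/2,2b]$, the first two terms of (15) together are comparable to $\|A'\|^2+\|B'\|^2$. Also,

$$B^\top\dot B+\dot B^\top B=\Sigma^2V-V\Sigma^2+O(\|B'\|).$$

Therefore

$$p^{-1}\langle v,Hv\rangle\asymp\|A'\|^2+\|B'\|^2+\sum_{i>d}\gamma_i^2V_{e_i}^2,\qquad\|v\|^2\asymp\|A'\|^2+\|B'\|^2+\|V\|^2 .$$

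By the Courant–Fischer theorem, the ordered eigenvalues of $H/p$ are comparable to the sorted list consisting of $d$ zeros, the numbers $\gamma_i^2$ for $i>d$, and ones in all remaining positions. In particular, $\|H\|_2\asymp p$. Lemma 4 gives the eigenvalue bounds, and $\lambda_{\rm obs}\ge\lambda_{d+1}$ gives the bounds on $\kappa$.

Finally, the factorizations with $A^\top A=I_r$ are $(U_MO,V_M\Sigma O)$ with $O$ orthogonal. The $q-d$ equations $(O^\top\Sigma^2O)_{e_i}=0$, $i>d$, have independent differentials at $O=I_r$ because $\gamma_i>0$. They define a $d$-dimensional manifold. ∎

For $d=0$, the factorizations with $g_0=0$ are the signed column permutations of $z_*$, and all have the same Hessian spectrum. This single quartic regularizer attains all $q$ bounds of Theorem 1(a) at once, up to constants.

### 4.2. The Impact of the Assumptions

Some limit on the dimension of $\mathcal G$ is necessary. The regularizer $p\|A-U_M\|^2$ belongs to a fixed space of dimension $mr+2$. On the events used in Theorem 2, the Hessian form of the resulting objective at $z_*$ is comparable to $p(\|\dot M\|^2+\|\dot A\|^2)$, and hence to $p\|v\|^2$. It removes all ambiguity with bounded condition number.

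For $S=I$ and fixed degree, Theorem 1 shows that achieving this with high probability requires $k\gtrsim m^{1/3}$. We do not claim that the dependence on $k$, $D$ or $r$ is optimal. Regularizers that move the minimizer away from $AB^\top=M$, such as the nonuniform weight decay in [7], are outside the scope of the theorem.

## 5. CONCLUSION

We determined the cost of reducing the ambiguity beyond the rotation left by the orthogonality regularizer. The setting is a well-conditioned Gaussian factor model of fixed rank, with exact polynomial regularizers of bounded degree drawn from a family of bounded dimension. Under random sampling with $p\gtrsim\log^2n/m$, the best condition number that leaves at most $d<r(r-1)/2$ ambiguous directions has order

$$\min\{m,\ \Delta_{d+1}^{-2}\}.$$

The slow modes appear in the residual on the observed entries. In the model $S=I$ of [1], keeping the whole rotation ambiguity costs $O(1)$ iterations per digit of accuracy, while removing any part of it costs at least order $m$.
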